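\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bbN}{\mathbb N}
\newcommand{\bbH}{\mathbb H}
\newcommand{\bbF}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ett}{\mathbf 1}
\newcommand{\su}{\mathsf u}
\newcommand{\sa}{\mathsf a}
\newcommand{\hn}{\mathfrak h_n}
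\newcommand{\trace}{\operatorname{Tr}}

\begin{document}

\title{Zero-sum Stochastic Differential Games with Finitely Many Non-commuting Impulses and Private Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a finite-horizon, zero-sum game in which two players act on a stochastic differential equation through a bounded number of impulses each. The impulses need not commute. Each player has private initial information, watches the state in Brownian noise, and detects the impulses of the opponent through private random signals. We prove that the game has a value in randomized strategies, and that this value is the same under every rule for resolving simultaneous impulses. We assume that reactions to the opponent are never instantaneous, that only one player may act at the initial time, and that only the other may act at the terminal time.

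The main step shows that, in the time-discretized game, seeing the Brownian increments one step earlier is asymptotically worthless. It combines Hilbert's inequality with a Gaussian inequality of the kind used in communication complexity. For bounded rewards and costs, with costs bounded away from zero, a value exists as soon as the number of impulses of one player is restricted.
\end{abstract}

\section{Introduction}
Let Player 1 apply the impulses $(\tau_j,\beta_j)_{j=1}^N$ and Player 2 the impulses $(\eta_j,\theta_j)_{j=1}^M$ to the system
\begin{align}\nonumber
X_s&=X_0+\int_0^s a(r,X_r)dr+\int_0^s\sigma(r,X_r)dB_r+\sum_{j=1}^N\ett_{[\tau_j\leq s]}\xi(\tau_j,X^-_{\tau_j},\beta_j)
\\
&\quad+\sum_{j=1}^M\ett_{[\eta_j\leq s]}\gamma(\eta_j,X^-_{\eta_j},\theta_j),\label{ekv:sde}
\end{align}
where $B$ is a $d$-dimensional Brownian motion and $X^-$ is the state just before the impulse in question. Player 1 (she) maximizes, and Player 2 (he) minimizes, the expectation $J$ of
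\begin{align}\label{ekv:reward}
\Psi:=\psi(X_T)+\int_0^Tf(s,X_s)ds-\sum_{j=1}^N\ell(\tau_j,X^-_{\tau_j},\beta_j)+\sum_{j=1}^M\chi(\eta_j,X^-_{\eta_j},\theta_j).
\end{align}

Perninge \cite{Per25} studies this game when both players observe $B$ and each other's controls. To remove any reward for preemption, he assumes that the impulses of the two players commute and leave each other's costs unchanged. Without such an assumption, $\Psi$ jumps when an impulse of one player is moved past an impulse of the other. Already two firms that draw on a common stock, each taking a fixed share of what is left, have this feature.

We ask whether preemption really has to be excluded by assumption, and we ask it for players who do not share their information. Player $i$ will know the following.
\begin{itemize}
\item A private variable $I^i$. The joint law of $(X_0,I^1,I^2)$ is arbitrary, up to a moment condition on $X_0$.
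\item The past of the process
\begin{align}\label{ekv:obs}
Y^i_s=\Pi_i\Big(\int_0^s\kappa(r,X_r)dr+B_s\Big),
\end{align}
where $\Pi_i$ is any constant matrix. The observations may thus be public, private or correlated.
\item A private signal from each impulse, whose law depends on the time, the state and the intervention. The signal sent to the opponent may be blank, in which case the opponent does not learn that anything has happened. The player who acted need not know whether this is so.
\end{itemize}
Full information is a special case. In general there is no common filtration on which to base dynamic programming, and not even the number of past impulses is known to the players.

We show that the game has a value in randomized strategies for any budgets $N\leq k$ and $M\leq l$. No relation between $(\xi,\ell)$ and $(\gamma,\chi)$ is needed. Moreover, both players have $\eps$-optimal strategies against which simultaneous impulses have probability zero, so the value does not depend on how ties are resolved. The rules of play are that a reaction to the opponent takes a positive, but arbitrarily short, time, that Player 1 acts in $[0,T)$, and that Player 2 acts in $(0,T]$. The result extends to path-dependent payoffs. Examples show that it can fail if an end point is not assigned to a player, if public information arrives by a jump, or if both budgets are dropped.

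The proof starts by letting one player act on a secret random grid with $n$ steps. Depending on who does so, we obtain one of two discrete games, $\mcG^-_n$ and $\mcG^+_n$. They differ in one respect only: Player 1 sees the current Brownian increment before she moves in $\mcG_n^+$, and after she moves in $\mcG_n^-$. The whole effect of preemption lies in the difference between their values. It cannot be estimated by delaying a strategy by one step, since that changes the order of the impulses.

Instead, we let an optimal strategy of Player 1 in $\mcG^+_n$ play against an optimal strategy of Player 2 in $\mcG^-_n$, and feed the two with \emph{different} Brownian paths. If his path lags behind hers, this is a legitimate play of $\mcG_n^+$. If hers lags behind his, it is a legitimate play of $\mcG_n^-$. We spread the lag over all scales, giving a lag of $r$ steps a weight proportional to $1/r$. By Hilbert's inequality, the cross-covariance matrices of the two arrangements then differ by only $O(1/\log n)$ in operator norm. A play is described by $O(\log n)$ bits, and an exchange of $b$ bits cannot detect a change in Gaussian correlation that is much smaller than $b^{-1/2}$. Hence the two strategies cannot tell which of them is ahead, and the two values must be close.

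\bigskip

\textbf{Related literature} Zero-sum games with impulses on both sides have been treated under full information by Cosso \cite{Cosso13}, El Asri and Mazid \cite{ElAsriMazid} and Perninge \cite{Per24,Per25}. These works characterize the value through a double-obstacle quasi-variational inequality, under structural conditions on the costs. In \cite{Cosso13} the impulse of one player cancels a simultaneous impulse of the other, in \cite{Per24} one player acts only through a Poisson random measure, and in \cite{Per25} the impulses commute. The budgets $(k,l)$ are the truncations of \cite[Section 3]{Per25}. Our formulation differs from \cite{Per25} in that randomized strategies play against each other, and we do not characterize the value by an equation.

When each player stops once and information is symmetric, Touzi and Vieille \cite{TV02} and Laraki and Solan \cite{LS05} obtained a value in randomized stopping times while allowing a first-mover advantage. De Angelis, Merkulov and Palczewski \cite{DMP22} allow arbitrary private filtrations, which are more general than ours, but have one stopping decision per player and require a second-mover advantage; see \cite{DHP26} for a recent game of that type. Several hidden or observed actions appear in the classical duels \cite{Restrepo57,FK69}, where there is no flow of exogenous information. We know of no earlier existence result for impulse games that combines order-dependent payoffs, private diffusion observations and private monitoring.

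Several of our tools are borrowed. Small random delays are used in \cite{LS05} to avoid ties, and in \cite{Per25} to randomize a strategy. Our strategies are in the spirit of \cite{FK69,Sirbu14}. The inequality in Section~\ref{sec:gauss} is a version of the bound of Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS19} on estimating a correlation with limited communication, which is in turn related to the gap-Hamming problem \cite{CR12}. We give a short direct proof of the form that we need. The matrix in Section~\ref{sec:proof} is the classical example showing that triangular truncation is unbounded in operator norm \cite{KP70}.\\

\textbf{Outline} Section~\ref{sec:prel} defines the game and states the results. Section~\ref{sec:disc} introduces the two discrete games and reduces the main result to Proposition~\ref{prop:lead}, which compares their values. Section~\ref{sec:gauss} contains the Gaussian inequality, and Section~\ref{sec:proof} proves Proposition~\ref{prop:lead}. The budgets are relaxed in Section~\ref{sec:budgets}. The appendices contain the required properties of the cost/reward functional and the examples.

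\section{Problem formulation and main result\label{sec:prel}}

\subsection{Assumptions}
The state takes values in $\R^{d'}$. The interventions, or \emph{marks}, of the two players lie in disjoint, non-empty, compact metric spaces $U$ and $A$. We regard $U\cup A$ as their disjoint union, so a mark identifies the player who acts.

\begin{ass}\label{ass:coeff}
\begin{enumerate}[i)]
\item The coefficients $a$, $\sigma$ and $\kappa$, valued in $\R^{d'}$, $\R^{d'\times d}$ and $\R^d$, are measurable, and $\kappa$ is bounded. The maps $a$, $\sigma$, $\kappa$ and $\sigma\kappa$ are Lipschitz continuous and of linear growth in $x$, uniformly in $t$.
\item The jump functions $\xi$ and $\gamma$ are jointly continuous and of linear growth in $x$, uniformly in the other variables.
\item The functions $f$, $\psi$, $\ell$ and $\chi$ are jointly continuous and of polynomial growth in $x$, uniformly in the other variables. The initial state $X_0$ has moments of all orders.
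\end{enumerate}
\end{ass}

Signals take values in a standard Borel space $S$ with two disjoint Borel subsets. A signal in $S_0$ is blank, and a signal in $S_1$ discloses the mark. An impulse with mark $c$, made at $(t,x)$, produces a pair $z=(z^1,z^2)$ with law $q(t,x,c,z)\lambda(dz)$, and $z^i$ is sent to Player $i$.

\begin{ass}\label{ass:signals}
$\lambda$ is a probability measure on $S\times S$. The function $q\geq0$ is bounded, measurable and continuous in $(t,x,c)$, and $\int q(t,x,c,z)\lambda(dz)=1$ for all $(t,x,c)$.
\end{ass}

The information of \cite{Per25} corresponds to a deterministic $X_0$, $\kappa=0$, $\Pi_1=\Pi_2=\mathrm{Id}$ and $S=S_1$ a singleton.

\subsection{Notations}
We work on a reference probability space $(\Omega,\mcF,\Prob)$ that carries the following independent objects:
\begin{itemize}
\item a $d$-dimensional Brownian motion $W$;
\item the triple $(X_0,I^1,I^2)$, with $I^1$ and $I^2$ valued in standard Borel spaces;
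\item independent pairs $\zeta_j=(\zeta_j^1,\zeta^2_j)$, $j\geq1$, each with law $\lambda$;
\item uniform random variables $R^1$ and $R^2$, the randomization devices of the players.
\end{itemize}
We put $Y^i:=\Pi_iW$ and $\Theta:=(X_0,I^1,I^2,(\zeta_j)_{j\geq1})$. For matrices, $\|\cdot\|$ is the operator norm.

A \emph{history} is a finite list $h=(t_j,c_j)_{j=1}^L$ with $0\leq t_1\leq\dots\leq t_L\leq T$ and $c_j\in U\cup A$. The order of the list matters also among impulses with equal times. The histories of length at most $m$ form a compact metric space $\bbH^m$. In it, two lists of equal length are at the largest distance between corresponding times or marks, and lists of different lengths are at a fixed, sufficiently large distance.

The $j$th impulse of a history produces the pair $\zeta_j$. The \emph{record} of Player $i$ lists, in the order of $h$,
\begin{itemize}
\item the entry $(t_j,c_j,\zeta^i_j)$ for each own impulse;
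\item the \emph{alarm} $(t_j,\zeta_j^i)$ for each impulse of the opponent with $\zeta^i_j\notin S_0$, together with $c_j$ if $\zeta^i_j\in S_1$.
\end{itemize}
The index $j$ itself is not recorded.

\subsection{Strategies}
A strategy prescribes the next impulse, which is carried out unless an alarm arrives first.

\begin{defn}\label{def:strat}
For $k\in\bbN$, $\mcU^{S,k}$ is the set of Borel maps that assign a \emph{plan} $(\tau,\beta)\in([0,T)\cup\{\infty\})\times U$ to each value of $(R^1,I^1)$, each continuous path $y$ of $Y^1$ and each record, in such a way that
\begin{enumerate}[(a)]
\item $\tau$ is at least as large as every time in the record, and strictly larger than the time of every alarm;
\item if $\tau<t\leq T$, then the plan is the same for all paths that agree with $y$ on $[0,t]$;
\item $\tau=\infty$ if the record contains $k$ or more own impulses.
\end{enumerate}
The set $\mcA^{S,l}$ for Player 2 is defined in the same way, with plans in $((0,T]\cup\{\infty\})\times A$. We let $\mcU^S:=\bigcup_k\mcU^{S,k}$ and $\mcA^S:=\bigcup_l\mcA^{S,l}$.
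\end{defn}

A pair $(u^S,\alpha^S)\in\mcU^{S,k}\times\mcA^{S,l}$ generates a random history $H=(T_j,c_j)_{j=1}^L\in\bbH^{k+l}$, called the \emph{play}. Starting from the empty history, we compute both plans, append the earlier one, update the records, and repeat until both planned times are infinite. A player whose record does not change keeps the same plan. A \emph{tie} occurs if at some step the two planned times are equal and finite. For definiteness we then append the plan of Player 1.

As usual under partial observation, the dynamics are introduced by a change of measure. Let $X$ solve \eqref{ekv:sde} along $H$, with $dB_s:=dW_s-\kappa(s,X_s)ds$, and set
\begin{align}\label{ekv:density}
D:=\exp\Big(\int_0^T\kappa(s,X_s)^\top dW_s-\frac12\int_0^T|\kappa(s,X_s)|^2ds\Big)\prod_{j=1}^Lq(T_j,X^-_{T_j},c_j,\zeta_j).
\end{align}
By Lemma~\ref{lem:mart}, $d\Prob^{u^S,\alpha^S}:=D\,d\Prob$ is a probability measure. It is the weak formulation of \eqref{ekv:sde} and \eqref{ekv:obs} with signal laws $q\,d\lambda$. The cost/reward functional is
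\begin{align*}
J(u^S,\alpha^S):=\E[D\Psi].
\end{align*}

\subsection{Main result}
\begin{defn}
A strategy \emph{avoids ties} if a tie has $\Prob$-probability zero against every strategy of the opponent. The game with budgets $(k,l)$ has the \emph{tie-free value} $v$ if, for each $\eps>0$, there are $u^S_\eps\in\mcU^{S,k}$ and $\alpha^S_\eps\in\mcA^{S,l}$ that avoid ties and satisfy
\begin{align*}
J(u^S,\alpha^S_\eps)-\eps\leq v\leq J(u^S_\eps,\alpha^S)+\eps,\qquad\forall (u^S,\alpha^S)\in\mcU^{S,k}\times\mcA^{S,l}.
\end{align*}
\end{defn}

In this case $v=\sup\inf J=\inf\sup J$. The same remains true, with the same $v$, if the rules that apply once a tie has occurred are changed in any way, since such a change does not affect plays that involve $u^S_\eps$ or $\alpha^S_\eps$.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:coeff} and \ref{ass:signals}, the game with budgets $(k,l)$ has a tie-free value $v^{k,l}$ for every $k,l\in\bbN$.
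\end{thm}

The equation \eqref{ekv:sde} plays no part in the core of the argument. By Lemma~\ref{lem:payoff}, Theorem~\ref{thm:main} is a special case of the following statement.

\begin{thm}\label{thm:general}
Fix $k,l\in\bbN$. Let $\Phi(\Theta,W,h)$ be a Borel function that is continuous in $h\in\bbH^{k+l}$. Suppose that the random variables $\Phi(\Theta,W,H)$ are uniformly integrable as $(u^S,\alpha^S)$ ranges over $\mcU^{S,k}\times\mcA^{S,l}$. Then the game with budgets $(k,l)$ and payoff $J:=\E[\Phi(\Theta,W,H)]$ has a tie-free value.
\end{thm}

Continuity on $\bbH^{k+l}$ imposes no relation between histories in which the players act in different orders.

Finally, a player who chooses from $\mcU^S$ or $\mcA^S$ has no budget other than a self-imposed one. For such players we obtain the following by-product.

\begin{thm}\label{thm:budgets}
In addition to Assumptions~\ref{ass:coeff} and \ref{ass:signals}, suppose that $f$, $\psi$, $\ell$ and $\chi$ are bounded and that $\ell,\chi\geq\delta>0$.
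\begin{enumerate}[i)]
\item The game on $\mcU^{S,k}\times\mcA^S$ has the value $\lim_{l}v^{k,l}$, and the game on $\mcU^S\times\mcA^{S,l}$ has the value $\lim_kv^{k,l}$.
\item Suppose also that every impulse of Player 1 raises an alarm, that is, $q(t,x,b,z)=0$ whenever $b\in U$ and $z^2\in S_0$. If $\ell$ is replaced by $\ell+p$, then the game on $\mcU^S\times\mcA^S$ has a value for all $p\geq0$ outside a countable set.
\end{enumerate}
\end{thm}

The exceptional set can be non-empty (Example~\ref{exa:pennies}). Remark~\ref{rem:loop} explains why we do not use the no-free-loop condition of \cite{Per25} to exclude it.

\section{Discretizations of the game\label{sec:disc}}
In Sections~\ref{sec:disc} and \ref{sec:proof} the budgets are fixed and we work in the setting of Theorem~\ref{thm:general}.

\subsection{Regular payoffs}
We call $\Phi$ \emph{regular} if it is bounded and there are times $r_1,\dots,r_P$, a constant $C_\Phi$ and a modulus of continuity $\varpi$ such that
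\begin{align}\label{ekv:regular}
|\Phi(\vartheta,w,h)-\Phi(\vartheta,w',h')|\leq C_\Phi\sum_{p=1}^P|w_{r_p}-w'_{r_p}|+\varpi(\operatorname{dist}(h,h'))
\end{align}
for all arguments. A regular payoff depends on $w$ only through $(w_{r_p})_{p=1}^P$, so it can also be evaluated at discontinuous paths.

\begin{lem}\label{lem:regular}
It suffices to prove Theorem~\ref{thm:general} for regular payoffs.
\end{lem}

\noindent\emph{Proof.} Whether a strategy avoids ties does not depend on the payoff. The existence of a tie-free value is therefore preserved when $J$ is approximated uniformly over all pairs of strategies. By uniform integrability, truncation of $\Phi$ gives such an approximation, and we may assume that $\Phi$ is bounded.

Then $\Phi(\Theta,W,\cdot)$ is a bounded random element of the separable Banach space $C(\bbH^{k+l})$. It is thus a limit in $L^1(\Omega;C(\bbH^{k+l}))$ of finite sums $\sum_i\ett_{E_i}g_i$, with $E_i\in\sigma(\Theta,W)$ and $g_i\in C(\bbH^{k+l})$. Each $\ett_{E_i}$ is an $L^1$-limit of finite sums of products $\phi(\Theta)\phi'(W_{r_1},\dots,W_{r_P})$, with $\phi$ bounded and measurable and $\phi'$ bounded and Lipschitz. The resulting payoffs are regular. Convergence in $L^1(\Omega;C(\bbH^{k+l}))$ implies uniform convergence of $J$.\qed\\

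From now on $\Phi$ is regular.

\subsection{Two discrete games}
Let $n\geq3$ and $\Delta t:=T/n$. Let $U_n$ and $A_n$ consist of the first $n$ terms of fixed dense sequences in $U$ and $A$. To \emph{round} a mark is to replace it by the first nearest point of $U_n$ or $A_n$. The largest rounding error, $\delta_n$, tends to zero. For $x=(x_1,\dots,x_n)\in(\R^d)^n$ we put
\begin{align*}
w_r(x):=\sqrt{\Delta t}\sum_{i\leq r/\Delta t}x_i,\qquad r\in[0,T].
\end{align*}
Let $G=(G_1,\dots,G_n)$ be standard Gaussian in $(\R^d)^n$ and independent of $\Theta$.

Both discrete games have $n$ rounds. In each round, Player 1 chooses marks from $U_n$, one at a time, until she passes. Player 2 then does the same with $A_n$. A player whose budget is exhausted must pass. Impulses made in round $i$ are dated $i\Delta t$, and records are formed as before. This defines a finite tree whose leaves are histories. The number of leaves is at most
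\begin{align}\label{ekv:leaves}
m_n:=(2n^2+1)^{k+l}.
\end{align}
At the leaf $h$ the payoff is $\Phi(\Theta,w(G),h)$. When making a choice in round $i$, a player knows $i$, the own initial variable and the own record, together with the following increments:
\begin{center}
\begin{tabular}{c|cc}
 & Player 1 & Player 2\\\hline
$\mcG^+_n$ & $\Pi_1G_1,\dots,\Pi_1G_i$ & $\Pi_2G_1,\dots,\Pi_2G_i$\\
$\mcG^-_n$ & $\Pi_1G_1,\dots,\Pi_1G_{i-1}$ & $\Pi_2G_1,\dots,\Pi_2G_i$
\end{tabular}
\end{center}
A strategy makes each choice as a Borel function of this information and of a private randomization device. The device may be any random element of a standard Borel space that is independent of $(\Theta,G)$ and of the opponent's device. Note that Player 2 has the same strategies in both games.

\begin{lem}\label{lem:saddle}
The games $\mcG_n^\pm$ have values $v_n^\pm$, and both players have optimal strategies.
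\end{lem}

\noindent\emph{Proof.} We use the sequence form of the game (cf.~\cite{vonStengel96}). Write $\omega=(\Theta,G)$, and let $\nu c$ be the node that follows the node $\nu$ after the choice $c$. Given a strategy of Player 1, let $p_\nu(\omega)$ be the probability, over her device, that it prescribes all of her choices on the path to $\nu$. Then $p\geq0$, $p=1$ at the root, and
\begin{align}\label{ekv:seq}
\sum_cp_{\nu c}=p_\nu\quad\text{at her nodes},\qquad p_{\nu c}=p_\nu\quad\text{at his nodes}.
\end{align}
Her information $\mathcal I(\nu,\omega)$ at one of her nodes determines all her earlier information and choices. Hence there are Borel functions $\phi_c\geq0$ such that, at her nodes,
\begin{align}\label{ekv:seq-meas}
p_{\nu c}(\omega)=\phi_c(\mathcal I(\nu,\omega))\quad\text{a.s.}
\end{align}
Conversely, let $p$ have these properties. Let her pick an available $c$ with probability proportional to $\phi_c$, and pass if all these numbers vanish. By induction along the tree, this strategy reproduces $p$ almost surely.

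Condition \eqref{ekv:seq-meas} says that $(\nu,\omega)\mapsto p_{\nu c}(\omega)$ is measurable with respect to the $\sigma$-algebra generated by $\mathcal I$, up to null sets. This is a closed linear constraint in $L^2$. The admissible $p$ therefore form a bounded, closed and convex, hence weakly compact, subset of a Hilbert space. The same holds for the weights $p'$ of Player 2. The expected payoff is $\sum_h\E[\Phi(\Theta,w(G),h)p_hp'_h]$, where the sum is over the leaves. By Sion's theorem \cite{Sion58}, a separately continuous bilinear function on a product of compact convex sets has a saddle point.\qed

\subsection{Playing on a random grid}
\begin{lem}\label{lem:grid}
There is a sequence $e_n\to0$, and there are strategies $u_n^S\in\mcU^{S,k}$ and $\alpha_n^S\in\mcA^{S,l}$ that avoid ties, such that
\begin{align*}
J(u^S_n,\alpha^S)\geq v_n^--e_n\quad\text{and}\quad J(u^S,\alpha_n^S)\leq v_n^++e_n,\qquad\forall(u^S,\alpha^S)\in\mcU^{S,k}\times\mcA^{S,l}.
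\end{align*}
\end{lem}

\noindent\emph{Proof.} \textbf{Step 1: The strategy of Player 1.} From $R^1$ she generates a device for an optimal strategy $\su$ in $\mcG_n^-$ and, independently, a grid. The grid has $s_0=0$, $s_n=T$, and independent points $s_i$ that are uniform on $(i\Delta t,i\Delta t+\Delta t/n)$ for $0<i<n$. Put
\begin{align*}
G_i:=\frac{W_{s_i}-W_{s_{i-1}}}{\sqrt{s_i-s_{i-1}}},\qquad i=1,\dots,n,
\end{align*}
and let $W^\circ$ be $W$ minus its piecewise linear interpolation on the grid. Given the grid, $G$ is standard Gaussian and independent of $W^\circ$. Thus $G$ is standard Gaussian and independent of the pair consisting of the grid and $W^\circ$.

She executes her choices of round $i$ at time $s_{i-1}$, when $\Pi_1G_1,\dots,\Pi_1G_{i-1}$ are available to her. She assigns an alarm in $[s_{i-1},s_i)$ to round $i$, and rounds any disclosed mark. Formally, her plan is the next impulse that $\su$ would make after the record, translated in this way, if no further alarm arrived. The planned time is $\infty$ if there is no such impulse or if the record has no counterpart in $\mcG_n^-$. After an alarm in $[s_{i-1},s_i)$ she does not act before $s_i$. The conditions of Definition~\ref{def:strat} are therefore met, and we call this strategy $u^S_n$.

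\textbf{Step 2: It avoids ties.} Fix $\alpha^S\in\mcA^S$. There is no tie at $s_0=0$, where Player 2 cannot act. For $0<i<n$, consider the auxiliary play in which Player 1 makes no impulse after $s_{i-1}$. It does not depend on $s_i$, so almost surely $s_i$ is not one of its finitely many impulse times. The actual and auxiliary plays agree before $s_i$. Hence the plan of Player 2 that is pending when $s_i$ is reached almost surely has a time larger than $s_i$. If an impulse at $s_i$ raises an alarm, then his new plan has the same property by Definition~\ref{def:strat}(a). Thus there is almost surely no tie at $s_i$.

\textbf{Step 3: The guarantee.} Fix $\alpha^S\in\mcA^{S,l}$. We define a strategy $\sa$ in $\mcG_n^-$ whose device consists of $R^2$, the grid and $W^\circ$. By Step 1, this device is independent of $(\Theta,G)$ and of the device of $\su$.

In round $i$, Player 2 can reconstruct $Y^2$ on $[0,s_i]$ from his device and $\Pi_2G_1,\dots,\Pi_2G_i$. He can also reconstruct his continuous-time record. Indeed, an alarm from round $j$ has the time $s_{j-1}$, and he has computed the exact times and marks of his own impulses. By Definition~\ref{def:strat}(b), he can then compute, one at a time, the impulses that $\alpha^S$ makes in $[s_{i-1},s_i)$, or in $[s_{n-1},T]$ if $i=n$. We let $\sa$ choose their rounded marks and then pass.

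Let $\hat H$ be the play of $(\su,\sa)$ and $H$ that of $(u_n^S,\alpha^S)$. They list corresponding impulses in the same order, so $\operatorname{dist}(H,\hat H)\leq\Delta t\vee\delta_n$. For $r\in[0,T]$ and $j=\lfloor r/\Delta t\rfloor$ we have
\begin{align*}
w_r(G)-W_r=\sum_{i\leq j}\big(\sqrt{\Delta t}-\sqrt{s_i-s_{i-1}}\big)G_i+(W_{s_j}-W_r).
\end{align*}
The coefficients in the sum are at most $\sqrt{\Delta t}/n$ in absolute value, and $|s_j-r|\leq\Delta t$. Hence $\E|w_r(G)-W_r|\leq2\sqrt{d\Delta t}$. By \eqref{ekv:regular} and the optimality of $\su$,
\begin{align*}
J(u^S_n,\alpha^S)\geq\E[\Phi(\Theta,w(G),\hat H)]-e_n\geq v_n^--e_n,\qquad e_n:=2PC_\Phi\sqrt{d\Delta t}+\varpi(\Delta t\vee\delta_n).
\end{align*}

\textbf{Step 4: Player 2.} He draws a grid in the same way and follows an optimal strategy in $\mcG^+_n$. He executes his choices of round $i$ at time $s_i$, and assigns alarms in $[s_{i-1},s_i)$ to round $i$. There is no tie at $s_n=T$, where Player 1 cannot act, and the argument of Step 2 excludes ties at the other grid points. The impulses of Player 1 in $[s_{i-1},s_i)$ now come before his impulses of round $i$. She can compute them from $R^1$, the grid, $W^\circ$, $I^1$, her record and $\Pi_1G_1,\dots,\Pi_1G_i$. Each $u^S\in\mcU^{S,k}$ therefore induces a strategy in $\mcG_n^+$, and the estimate of Step 3 applies.\qed\\

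It remains to compare the two discrete values. This is the central result of the paper, and it is proved in Section~\ref{sec:proof}.

\begin{prop}\label{prop:lead}
There is a constant $C$, depending only on $k$, $l$, $d$, $T$, $P$, $C_\Phi$ and $\|\Phi\|_\infty$, such that
\begin{align*}
v_n^+-v_n^-\leq C(\log n)^{-1/6},\qquad\forall n\geq3.
\end{align*}
\end{prop}

\noindent\emph{Proof of Theorem~\ref{thm:general}.} By Lemma~\ref{lem:regular} we may assume that $\Phi$ is regular. Playing $u^S_n$ against $\alpha^S_{n'}$ gives $v_n^--e_n\leq v_{n'}^++e_{n'}$ for all $n$ and $n'$. Together with Proposition~\ref{prop:lead}, this yields
\begin{align*}
\limsup_n v_n^+\leq\limsup_n v_n^-\leq\liminf_n v_n^+\leq\liminf_n v_n^-.
\end{align*}
Both sequences thus converge to the same limit. By Lemma~\ref{lem:grid}, this limit is a tie-free value.\qed

\section{A Gaussian inequality\label{sec:gauss}}
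In this section $N$ is an arbitrary dimension. A \emph{rectangle} is a product of two Borel subsets of $\R^N$. The point of the following estimates is that they do not depend on $N$, and that they involve only the square root of the logarithm of the number of rectangles.

\begin{lem}\label{lem:rect}
Let $Z$ and $Z'$ be independent standard Gaussian vectors in $\R^N$. Partition $\R^N\times\R^N$ into at most $m$ rectangles, and let $\mcR$ be the $\sigma$-algebra generated by the rectangle that contains $(Z,Z')$. Then, for every real $N\times N$ matrix $\Delta$,
\begin{align*}
\E\Big[\big(\E[Z^\top\Delta Z'\,|\,\mcR]\big)^2\Big]\leq2\|\Delta\|^2\log m.
\end{align*}
\end{lem}

\noindent\emph{Proof.} The left-hand side is convex and homogeneous of degree two in $\Delta$. By the singular value decomposition, a matrix of norm at most one is a convex combination of orthogonal matrices. An orthogonal transformation of $Z'$ preserves both its law and the class of rectangles. We may therefore assume that $\Delta$ is the identity.

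Since the cells are rectangles, $Z$ and $Z'$ remain independent given $\mcR$. Let $\mu,\mu'$ be their conditional means and $\Sigma,\Sigma'$ their conditional covariance matrices, which are positive definite. Then
\begin{align*}
\operatorname{Var}(Z^\top Z'\,|\,\mcR)=\trace(\Sigma\Sigma')+\mu^\top\Sigma'\mu+\mu'^\top\Sigma\mu'\geq\trace(\Sigma\Sigma')\geq N+\log\det\Sigma+\log\det\Sigma'.
\end{align*}
The last step applies $s\geq1+\log s$ to the eigenvalues of $\Sigma^{1/2}\Sigma'\Sigma^{1/2}$. As $\E[(Z^\top Z')^2]=N$, it follows that
\begin{align}\label{ekv:logdet}
\E\Big[\big(\E[Z^\top Z'\,|\,\mcR]\big)^2\Big]\leq-\E[\log\det\Sigma+\log\det\Sigma'].
\end{align}

Let $\varphi$ be the density of $(Z,Z')$. On a cell $Q$ of probability $p_Q>0$, the conditional density is $\varphi\ett_Q/p_Q$ and the conditional covariance matrix is $\operatorname{diag}(\Sigma,\Sigma')$. The Gaussian law maximizes differential entropy for a given covariance matrix, so
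\begin{align*}
\log p_Q+\E[-\log\varphi(Z,Z')\,|\,Q]\leq N\log(2\pi e)+\tfrac12(\log\det\Sigma+\log\det\Sigma').
\end{align*}
We average over the cells and use $\E[-\log\varphi(Z,Z')]=N\log(2\pi e)$. This bounds the right-hand side of \eqref{ekv:logdet} by $-2\sum_Qp_Q\log p_Q\leq2\log m$.\qed\\

For an $N\times N$ matrix $\Gamma$ with $\|\Gamma\|<1$, let $\E_\Gamma$ denote integration with respect to the centered Gaussian law of $(x,y)\in\R^N\times\R^N$ under which $x$ and $y$ are standard and $\E_\Gamma[xy^\top]=\Gamma$.

\begin{prop}\label{prop:gauss}
Let $F:\R^N\times\R^N\to\R$ be bounded and Borel. Suppose that there is a partition into at most $m$ rectangles, on each of which $F(x,y)$ depends only on $x$. If $\|\Gamma_0\|,\|\Gamma_1\|\leq\rho<1$, then
\begin{align*}
\big|\E_{\Gamma_1}[F]-\E_{\Gamma_0}[F]\big|\leq\|F\|_\infty\frac{\|\Gamma_1-\Gamma_0\|}{1-\rho}\sqrt{2\log(2m)}.
\end{align*}
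\end{prop}

\noindent\emph{Proof.} Let $\|F\|_\infty=1$ and write $F=\frac12\int_{-1}^1(2\ett_{[F>s]}-1)ds$. For each $s$, the integrand is constant on the cells of a partition into at most $2m$ rectangles. We may thus assume that $F$ itself is of this form.

With $Z,Z'$ as in Lemma~\ref{lem:rect}, let
\begin{align*}
\bar F(x,y):=\E\big[F(x+\sqrt{1-\rho}\,Z,\,y+\sqrt{1-\rho}\,Z')\big].
\end{align*}
This function is smooth, with bounded derivatives. Put $\Delta:=\Gamma_1-\Gamma_0$. Differentiating the Gaussian kernel gives
\begin{align}\label{ekv:second}
\sum_{i,j}\Delta_{ij}\frac{\partial^2\bar F}{\partial x_i\partial y_j}(x,y)=\frac1{1-\rho}\E\big[Z^\top\Delta Z'\,F(x+\sqrt{1-\rho}\,Z,\,y+\sqrt{1-\rho}\,Z')\big].
\end{align}
For fixed $(x,y)$, the last factor is constant on each of at most $2m$ rectangles in $(Z,Z')$. By Lemma~\ref{lem:rect} and the Cauchy--Schwarz inequality, \eqref{ekv:second} is at most $\|\Delta\|\sqrt{2\log(2m)}/(1-\rho)$ in absolute value.

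For $i=0,1$, the matrix
\begin{align*}
\begin{pmatrix}\rho\,\mathrm{Id}&\Gamma_i\\\Gamma_i^\top&\rho\,\mathrm{Id}\end{pmatrix}
\end{align*}
is positive semidefinite. Let $V_0$ and $V_1$ be independent centered Gaussian vectors with these covariance matrices. Then $\E_{\Gamma_i}[F]=\E[\bar F(V_i)]$. With $V_s:=\sqrt{1-s}\,V_0+\sqrt s\,V_1$, Gaussian integration by parts gives
\begin{align*}
\frac d{ds}\E[\bar F(V_s)]=\E\Big[\sum_{i,j}\Delta_{ij}\frac{\partial^2\bar F}{\partial x_i\partial y_j}(V_s)\Big],\qquad0<s<1.
\end{align*}
Integration over $s$ completes the proof.\qed

\section{Proof of Proposition~\ref{prop:lead}\label{sec:proof}}

\subsection{An almost symmetric delay}
Let $\hn:=\sum_{r=1}^n1/r\geq\log n$, and define the strictly lower triangular $n\times n$ matrix $K$ by
\begin{align*}
K_{ij}:=\frac{1}{(i-j)\hn}\quad\text{if }i>j,\qquad K_{ij}:=0\quad\text{otherwise}.
\end{align*}
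We let $n\times n$ matrices act on $(\R^d)^n$ through the time index, so that $(Kx)_i=\sum_jK_{ij}x_j$. This does not change their norms.

\begin{lem}\label{lem:K}
We have $\|K\|\leq1$ and $\|K-K^\top\|\leq\pi/\hn$. Moreover, for $\rho\in(0,1)$ and $s\in[0,T]$,
\begin{align*}
\E_{\rho K}\big[|w_s(x)-w_s(y)|^2\big]\leq2dT\big(1-\rho+1/\hn\big).
\end{align*}
\end{lem}

\noindent\emph{Proof.} The matrix $K$ is a convex combination of the shifts by $r=1,\dots,n$ steps, with weights $1/(r\hn)$. Hence $\|K\|\leq1$.

The matrix $\hn(K-K^\top)$ has the entries $1/(i-j)$ off the diagonal and zeros on it. These are the Fourier coefficients of $t\mapsto\sqrt{-1}\,(\pi-t)$ on $(0,2\pi)$. The matrix is thus a compression of the operator of multiplication by that function, and its norm is at most $\pi$. This is Hilbert's inequality.

Finally, let $j=\lfloor s/\Delta t\rfloor$. The entries of the upper left $j\times j$ block of $K$ add up to
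\begin{align*}
\sum_{r=1}^n\frac{(j-r)^+}{r\hn}\geq j-\frac n{\hn}.
\end{align*}
Therefore $\E_{\rho K}[|w_s(x)-w_s(y)|^2]\leq2d\Delta t\,\big(j-\rho(j-n/\hn)\big)$, which gives the last claim.\qed

\subsection{Coupling the two games}
\noindent\emph{Proof of Proposition~\ref{prop:lead}.} Let $\su$ be optimal for Player 1 in $\mcG^+_n$ and let $\sa$ be optimal for Player 2 in $\mcG_n^-$. Let $\Xi$ consist of $\Theta$ and the two independent devices. For $x,y\in(\R^d)^n$, let $h(\Xi,x,y)$ be the leaf that is reached when $\su$ is run with $x$ in place of $G$, and $\sa$ is run with $y$ in place of $G$. Both receive their records in the usual way. Put
\begin{align*}
F(\Xi,x,y):=\Phi(\Theta,w(x),h(\Xi,x,y)),\qquad F'(\Xi,x,y):=\Phi(\Theta,w(y),h(\Xi,x,y)).
\end{align*}
Below, $\E_\Gamma$ also integrates over $\Xi$, which is taken independent of $(x,y)$.

Fix $\rho\in(0,1)$. Let $G'$ be a copy of $G$ that is independent of everything else, and set
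\begin{align*}
\tilde G:=\rho KG+(\mathrm{Id}-\rho^2KK^\top)^{1/2}G'.
\end{align*}
Then $\tilde G$ is standard Gaussian and $\E[\tilde GG^\top]=\rho K$. Since $K$ is strictly lower triangular and acts only on the time index, for $\iota=1,2$ and every $i$,
\begin{align}\label{ekv:causal}
\Pi_\iota\tilde G_1,\dots,\Pi_\iota\tilde G_i\quad\text{are functions of}\quad G'\text{ and }\Pi_\iota G_1,\dots,\Pi_\iota G_{i-1}.
\end{align}

\textbf{Step 1: Player 2 lags.} In $\mcG_n^+$, let Player 2 add $G'$ to his device and run $\sa$ on $\tilde G$. By \eqref{ekv:causal}, this is a strategy. Against $\su$ it gives the payoff $F(\Xi,G,\tilde G)$. The optimality of $\su$ yields
\begin{align}\label{ekv:plus}
v_n^+\leq\E_{\rho K^\top}[F].
\end{align}

\textbf{Step 2: Player 1 lags.} In $\mcG_n^-$, let Player 1 add $G'$ to her device and run $\su$ on $\tilde G$. In round $i$ the strategy $\su$ requires $\Pi_1\tilde G_1,\dots,\Pi_1\tilde G_i$. By \eqref{ekv:causal} she can compute these, although she has not yet seen $\Pi_1G_i$. Against $\sa$ this strategy gives the payoff $F'(\Xi,\tilde G,G)$. The optimality of $\sa$ yields
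\begin{align}\label{ekv:minus}
v_n^-\geq\E_{\rho K}[F'].
\end{align}

\textbf{Step 3: Comparison.} Fix the value of $\Xi$. Then the records at every node of the tree are fixed. A given leaf is reached precisely when $\su$ prescribes all choices of Player 1 on the path to it, and $\sa$ prescribes all choices of Player 2 on that path. The first condition involves only $x$ and the second only $y$. The sets $\{(x,y):h(\Xi,x,y)=h\}$ therefore form a partition into at most $m_n$ rectangles, on each of which $F$ depends only on $x$. We apply Proposition~\ref{prop:gauss} and Lemma~\ref{lem:K}, and then integrate over $\Xi$, to get
\begin{align}\label{ekv:swap}
\big|\E_{\rho K^\top}[F]-\E_{\rho K}[F]\big|\leq\|\Phi\|_\infty\frac{\pi\sqrt{2\log(2m_n)}}{(1-\rho)\hn}.
\end{align}
The functions $F$ and $F'$ involve the same history. Hence \eqref{ekv:regular} and Lemma~\ref{lem:K} give
\begin{align}\label{ekv:path}
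\E_{\rho K}\big[|F-F'|\big]\leq PC_\Phi\sqrt{2dT(1-\rho+1/\hn)}.
\end{align}
By \eqref{ekv:leaves}, $\log(2m_n)\leq C\log n$. Combining \eqref{ekv:plus}--\eqref{ekv:path}, we obtain
\begin{align*}
v_n^+-v_n^-\leq\frac C{(1-\rho)\sqrt{\log n}}+C\sqrt{1-\rho+1/\log n}.
\end{align*}
The choice $1-\rho=(\log n)^{-1/3}$ completes the proof.\qed

\begin{rem}
The payoff may depend on the leaf in an arbitrary way in this argument, and the budgets enter only through the number of leaves. For fixed $P$, $C_\Phi$ and $\|\Phi\|_\infty$, the difference of the values tends to zero whenever $\log m_n=o((\log n)^2)$. The square root in Proposition~\ref{prop:gauss} is essential here: with $\log m_n$ in place of $\sqrt{\log m_n}$, the bound \eqref{ekv:swap} would not tend to zero.
\end{rem}

\section{Relaxing the budgets\label{sec:budgets}}
We write $[u^S]_j$ and $[\alpha^S]_j$ for the strategies that follow $u^S$ and $\alpha^S$ until they have made $j$ impulses and then stay passive. Let $C_0:=\|\psi\|_\infty+T\|f\|_\infty$. A passive Player 1 receives at least $-C_0$ and a passive Player 2 pays at most $C_0$, so $|v^{k,l}|\leq C_0$. Part i) of the proof adapts the truncation argument of \cite[Proposition 3.2]{Per25}.\\

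\noindent\emph{Proof of Theorem~\ref{thm:budgets}.} i) The two claims have the same proof, and we treat the first. The sequence $v^{k,l}$ is non-increasing in $l$; call its limit $v^k$. By Theorem~\ref{thm:main}, Player 2 can hold the payoff below $v^k+\eps$ for each $\eps>0$.

Let $u^S$ be $\eps$-optimal for the budgets $(k,l)$, where $l\geq1$, and let $\alpha^S\in\mcA^S$. The plays of $(u^S,\alpha^S)$ and $(u^S,[\alpha^S]_l)$ agree up to and including the $l$th impulse of Player 2, and agree entirely if there is no such impulse. By Lemma~\ref{lem:mart}, this impulse has the same probability $\varrho$ under both measures, and the costs paid up to it have the same law. With $C_1:=2C_0+k\|\ell\|_\infty$, we get
\begin{align*}
v^k-\eps\leq J(u^S,[\alpha^S]_l)\leq J(u^S,\alpha^S)+C_1\varrho\qquad\text{and}\qquad J(u^S,\alpha^S)\geq\delta l\varrho+C_0-C_1.
\end{align*}
By the second inequality, either $J(u^S,\alpha^S)\geq C_0\geq v^k$ or $\varrho\leq C_1/(\delta l)$. In both cases, $J(u^S,\alpha^S)\geq v^k-\eps-C_1^2/(\delta l)$. Since $\eps$ and $l$ are arbitrary, the value is $v^k$.

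ii) We indicate the additional fee $p$ in the notation. By i), the lower and upper values on $\mcU^S\times\mcA^S$ are
\begin{align*}
\underline v(p)=\lim_k\lim_lv^{k,l}(p)\qquad\text{and}\qquad\bar v(p)=\lim_l\lim_kv^{k,l}(p).
\end{align*}
Let $p'>p\geq0$ and choose $j\geq1$ with $(p'-p)j\geq2C_0$. Given $(u^S,\alpha^S)\in\mcU^{S,k}\times\mcA^{S,l}$, let $\tilde\alpha^S$ follow $\alpha^S$ until the $j$th alarm and then stay passive. The plays of $(u^S,\tilde\alpha^S)$ and $([u^S]_j,\alpha^S)$ agree up to and including the $j$th impulse of Player 1, and agree entirely if there is no such impulse. Let $\varrho$ be the common probability that it occurs. After it, almost surely under the respective measures, only Player 1 pays costs in the first play and only Player 2 does so in the second. By Lemma~\ref{lem:mart},
\begin{align*}
J_{p'}(u^S,\tilde\alpha^S)-J_p([u^S]_j,\alpha^S)\leq\big(2C_0-(p'-p)j\big)\varrho\leq0.
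\end{align*}
Take $u^S$ nearly optimal for the budgets $(k,l)$ and the fee $p'$, and take $\alpha^S$ nearly optimal for the budgets $(j,l)$ and the fee $p$. This gives $v^{k,l}(p')\leq v^{j,l}(p)$ for all $k$ and $l$. Consequently,
\begin{align*}
\underline v(p')\leq\bar v(p')\leq\underline v(p),\qquad\forall p'>p\geq0.
\end{align*}
The game thus has a value at every $p'>0$ at which the monotone function $\underline v$ is continuous.\qed

\appendix

\section{Properties of the cost/reward functional}
Throughout this appendix, Assumptions~\ref{ass:coeff} and \ref{ass:signals} hold. For $c\in U$ we put $\varsigma(t,x,c):=\xi(t,x,c)$ and $g(t,x,c):=-\ell(t,x,c)$. For $c\in A$ we put $\varsigma(t,x,c):=\gamma(t,x,c)$ and $g(t,x,c):=\chi(t,x,c)$.

Let $\bbF^j$ be the usual augmentation of the filtration generated by $W$, enlarged at time $0$ by $X_0$, $I^1$, $I^2$, $R^1$, $R^2$ and $\zeta_1,\dots,\zeta_j$. Then $W$ is a Brownian motion in each $\bbF^j$. Given a play, put $T_0:=0$ and $T_j:=T$ for $j>L$. By Definition~\ref{def:strat}(b) and induction, $T_j$ is an $\bbF^{j-1}$-stopping time. Likewise, the event $\{j\leq L\}$ and, on it, the mark $c_j$ are $\mcF^{j-1}_{T_j}$-measurable.

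\begin{lem}\label{lem:payoff}
For each $k,l\in\bbN$ there is a function $\Phi$ that satisfies the hypotheses of Theorem~\ref{thm:general}, such that $D\Psi=\Phi(\Theta,W,H)$ almost surely for every pair in $\mcU^{S,k}\times\mcA^{S,l}$.
\end{lem}

\noindent\emph{Proof.} The system
\begin{align*}
dX_t=(a-\sigma\kappa)(t,X_t)dt+\sigma(t,X_t)dW_t,\qquad d\Lambda_t=\kappa(t,X_t)^\top dW_t-\tfrac12|\kappa(t,X_t)|^2dt
\end{align*}
has Lipschitz coefficients of linear growth. Its solution started from $(x,0)$ at time $s$ therefore has a version $(X_{s,t}(x),\Lambda_{s,t}(x))$ that is a Borel function of $W$ and is jointly continuous in $(s,t,x)$; see \cite[Section 4.5]{Kunita90}.

For $h=(t_j,c_j)_{j=1}^L$, put $t_0:=0$, $t_{L+1}:=T$ and $x_0:=X_0$, and define recursively
\begin{align*}
x_j^-:=X_{t_{j-1},t_j}(x_{j-1}),\qquad x_j:=x_j^-+\varsigma(t_j,x^-_j,c_j).
\end{align*}
Let $\Phi(\Theta,W,h)$ be the product of
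\begin{align*}
\exp\Big(\sum_{j=0}^L\Lambda_{t_j,t_{j+1}}(x_j)\Big)\prod_{j=1}^Lq(t_j,x_j^-,c_j,\zeta_j)
\end{align*}
and
\begin{align*}
\psi(x^-_{L+1})+\sum_{j=0}^L\int_{t_j}^{t_{j+1}}f(s,X_{t_j,s}(x_j))ds+\sum_{j=1}^Lg(t_j,x_j^-,c_j).
\end{align*}
This function is continuous in $h$.

Suppose that the flow is evaluated at a stopping time and at a starting point that is measurable at that time. It then solves the system from that initial condition. This is clear for countably valued initial conditions, and follows in general by approximation and continuity. Hence $\Phi(\Theta,W,H)=D\Psi$.

Finally, the standard moment estimate for SDEs, applied on each of at most $k+l+1$ intervals, and the linear growth of $\varsigma$ bound all moments of $\sup_s|X_s|$ and of the states $X_{T_j}^-$. These bounds are uniform over the strategies. Since $\kappa$ and $q$ are bounded, the same holds for the moments of $D$. Thus $D\Psi$ is bounded in $L^2$, and hence uniformly integrable.\qed

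\begin{lem}\label{lem:mart}
For every pair in $\mcU^S\times\mcA^S$ we have $\E[D]=1$. Suppose that the plays of two pairs agree up to and including the $j$th impulse of a given player, and agree entirely if there is no such impulse. Then the corresponding measures give the same law to the play and the state, stopped at that impulse.
\end{lem}

\noindent\emph{Proof.} Define $D_i$ by \eqref{ekv:density}, with the integrals stopped at $T_i$ and the product stopped at $i\wedge L$. Then $D_0=1$, and $D_i=D$ when $i$ exceeds the sum of the two budgets. The pair $\zeta_i$ is independent of $\mcF^{i-1}_T$ and $q$ integrates to one. Conditioning $D_i$ on $\mcF^{i-1}_{T_i}$ therefore removes the $i$th factor of the product. Since $\kappa$ is bounded, optional sampling then gives $\E[D_i\,|\,\mcF^{i-1}_{T_{i-1}}]=D_{i-1}$. So $(D_i)$ is a martingale in the filtration $(\mcF^i_{T_i})$, and $\E[D]=1$.

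Consider the event that the impulse in question is the $i$th of the play. It belongs to $\mcF^i_{T_i}$. On it, the stopped play and state are $\mcF^i_{T_i}$-measurable, and $D_i$ is the same for both pairs. On the event that the impulse does not occur, $D$ itself is the same for both pairs.\qed

\section{Examples}
The examples below show the role of the restrictions in our results.

\begin{exa}[The end points]
Give each player one impulse, and let whoever acts first win one unit. If neither may act at time $0$, then any randomized strategy is beaten with probability close to one by acting early enough. The lower value is $-1$ and the upper value is $1$. Similarly, if impulses are never detected, the last player to act wins, and neither may act at $T$, then there is no value.
\end{exa}

\begin{exa}[Information that arrives by a jump]
Suppose that a fair sign is announced to both players at time $T/2$, and that they may use it at once. Each has one impulse, whose mark is a guess of the sign. The first player to guess wins $1$ if the guess is right and loses $3$ if it is wrong. This payoff is continuous on $\bbH^2$. A guess before $T/2$ loses $1$ on average. Hence the player who has priority at ties secures an expected gain of $1$ by guessing at $T/2$. The value is $1$ or $-1$ according to the rule for ties. Theorem~\ref{thm:general} thus does not extend to arbitrary filtrations.
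\end{exa}

\begin{exa}[No budgets]\label{exa:pennies}
Let $X_0=(1,1)$ and $a=\sigma=\kappa=0$, and let all impulses be observed. An impulse of Player $i$ changes the sign of $x_i$, so the impulses commute. Take $\ell=\chi=1$, $f(x)=x_1x_2$ and $\psi(x)=x_1x_2/2$. Consider the quantity $M-N+x_1x_2/2$, with $M$ and $N$ counting the impulses made so far. It starts at $1/2$.

Against $\alpha^S\in\mcA^{S,l}$, let Player 1 plan an impulse at time $\eps$ after the latest alarm whenever $x_1x_2=-1$ and time permits. His impulses never decrease the above quantity and hers leave it unchanged. Moreover, $x_1x_2=-1$ for a total time of at most $l\eps$. Hence $J\geq1/2+T-2l\eps$. In the same way, Player 2 can answer any $u^S\in\mcU^{S,k}$ so that $J\leq1/2-T+2(k+1)\eps$. The game on $\mcU^S\times\mcA^S$ therefore has no value.
\end{exa}

\begin{rem}\label{rem:loop}
In \cite{Per25}, the truncation is removed by means of a no-free-loop condition (Assumption 2.3 there). At each fixed time and on each ball, it requires that every chain of impulses that returns close to its starting point has a net cost bounded away from zero. As stated, this is incompatible with the growth condition (2.1) of \cite{Per25}, under which impulses map every large closed ball into itself. Indeed, build an infinite chain in such a ball by letting Player 1 act when the accumulated value of $\sum\ell-\sum\chi$ is non-positive, and Player 2 otherwise. The pairs consisting of the state and the accumulated value stay in a compact set, so some of them are arbitrarily close to each other. The part of the chain between two such pairs violates the condition.
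\end{rem}

\end{document}
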